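\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rmark}{Remark}
\DeclareMathOperator{\proj}{proj}

\title{A short proof of safety and ultimate boundedness for Lagrangian-based reinforcement learning with extrapolation away from the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the safety and practical stability theorems for the Actor-Critic-Identifier-Lagrangian (ACIL) algorithm of Bandyopadhyay and Bhasin. The setting is theirs: a fully actuated plant, a barrier function dominated by its gradient, a projected actor, a stable identifier and persistent excitation. One scalar inequality confines the state. The critic error, multiplied by the inverse of its gain matrix, then solves a stable first-order linear equation with bounded input. The proof needs no Hamilton-Jacobi-Bellman equation and no composite Lyapunov function, and it removes the gain condition of the original theorem. For the bound on the critic, we require the Bellman extrapolation points to stay away from the boundary of the safe set. The original proof uses this condition without stating it, and we show by example that the theorem is false if it is omitted.
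\end{abstract}

\noindent\textbf{Keywords:} Safe reinforcement learning; Barrier Lyapunov functions; Recursive least squares; Ultimate boundedness.

\section{Introduction}

Online actor-critic methods approximate an optimal controller while the plant is running \cite{VL,ACI,KRD}. When the state is constrained, such a method needs two guarantees: the state must remain in the safe set, and the learned parameters must remain bounded. Barrier Lyapunov functions (BLFs) \cite{Tee} are a common tool for the first.

Bandyopadhyay and Bhasin \cite{BB} address both for the ACIL algorithm, which feeds back the gradient of a BLF with an estimated Lagrange multiplier as its gain. Their Theorem~1 gives forward invariance and a bounded input. Its proof compares the learned controller with the constrained optimal one, using an intermediate multiplier and two lemmas on smoothed ramp functions. Their main result, Theorem~2, adds uniform ultimate boundedness (UUB) of all estimation errors. Its proof expands the Bellman error through the Hamilton-Jacobi-Bellman (HJB) equation and differentiates a four-term Lyapunov function. A matrix condition $S\succeq0$ on the gains absorbs the cross terms.

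The closest earlier analyses concern a constant safeguarding gain. Cohen and Belta \cite{CB}, and Bandyopadhyay and Bhasin in an earlier paper \cite{BB22}, prove safety by noting that a term quadratic in the barrier gradient dominates a linear one. Wang et al.\ \cite{Wang} treat an adaptive gain. For boundedness of the weights, \cite{BB22}, following \cite{ACI}, views the critic as a perturbed exponentially stable system. It then inserts a converse Lyapunov function into a composite one and imposes gain conditions. The analysis in \cite{KRD} also uses a composite function and gain conditions. Osinenko et al.\ \cite{OYO} study a gradient critic on its own, assuming that the plant has already been stabilized.

In this paper, we show that the ACIL loop needs no joint analysis. The critic acts on the plant only through the actor, which is projected onto a ball. The state can therefore be confined first, and the critic error can then be integrated explicitly.

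\subsection{Contributions}

First, we prove the UUB theorem of \cite{BB} from the single identity \eqref{eq:key}, for all positive gains. Second, we prove its safety theorem using only continuity and a positive lower bound for the multiplier estimate. Third, we state a condition on the extrapolation points that is implicit in \cite{BB}, and prove that it cannot be dropped.

The ingredients are known. Our safety computation is that of \cite[Theorem~1]{BB22} (see also \cite[Theorem~1]{CB}), applied to a variable gain and written as a linear inequality. Passing to the inverse gain matrix is classical for least squares with forgetting \cite[Chapter~4]{IS}, and our bound on that matrix follows \cite[Lemma~1]{KRD}. The simplification lies in seeing that these steps prove the whole theorem. We carry out each of them below and invoke no lemma of \cite{BB}.

\subsection{Notation}

Norms are Euclidean or induced, $\mathbb I$ is an identity matrix, and $\succeq$ is the semidefinite order. The symbol $\nabla$ gives the column gradient of a scalar function and the Jacobian of a vector function. We write $B$ for the function called $B_f$ in \cite{BB}.

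\section{Problem Formulation}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Y(x)\theta+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
\end{equation}
with an unknown constant $\theta\in\mathbb R^p$ and running cost $Q(x)+\frac12u^TRu$. The functions $Y,g,Q$ are continuous, and $R=R^T\succ0$. The safe set $\mathcal C$ is compact, and its interior $\mathcal O$ contains the origin. We retain Assumption~1 of \cite{BB} and the lower bound in its Assumption~2.

\begin{assm}\label{as:B}
The function $B:\mathcal O\to[0,\infty)$ is continuously differentiable, is positive definite, and tends to infinity at $\partial\mathcal C$. For some $\gamma>0$, $B\le\gamma\|\nabla B\|$ on $\mathcal O$.
\end{assm}

\begin{assm}\label{as:g}
For some $l_g>0$, $R_g\triangleq gR^{-1}g^T\succeq l_g\mathbb I$ on $\mathcal C$.
\end{assm}

Since $\mathcal C$ is compact and $B$ blows up at its boundary, every sublevel set $\{B\le a\}$ is a compact subset of $\mathcal O$.

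\section{The ACIL controller}

This section restates the algorithm of \cite[Section~4]{BB}. Fix a continuously differentiable basis $\phi:\mathcal C\to\mathbb R^b$ and a vector $W$ in the ball $\Omega_a\triangleq\{w:\|w\|\le\overline W\}$. In \cite{BB}, $W^T\phi$ approximates the optimal value function; our results hold for every $W\in\Omega_a$. The actor, critic and identifier errors are
\[
\tilde W_a\triangleq W-\hat W_a,\qquad \tilde W_c\triangleq W-\hat W_c,\qquad \tilde\theta\triangleq\theta-\hat\theta .
\]

\subsection{Lagrange multiplier and control law}

For $\xi=(y,w,\vartheta)\in\mathcal O\times\Omega_a\times\mathbb R^p$, with all functions of the state evaluated at $y$, let
\begin{align}
\hat\lambda(\xi)&\triangleq\sigma\!\left(\frac{\nabla B^T(Y\vartheta-R_g\nabla\phi^Tw)}{\nabla B^TR_g\nabla B+k_{sb}}\right)+\kappa,\label{eq:lambda}\\
\hat u(\xi)&\triangleq-R^{-1}g^T\big(\nabla\phi^Tw+\hat\lambda(\xi)\nabla B\big).\label{eq:u}
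\end{align}
Here $k_{sb},\kappa>0$, and $\sigma$ is any continuous nonnegative function. Thus $\hat\lambda$ and $\hat u$ are continuous, and $\hat\lambda\ge\kappa$. This covers \cite{BB}, where $\sigma$ is a smoothed ramp and $\kappa=k_{so}\varsigma\ge k_{so}>0$. The input applied to \eqref{eq:plant} is $u=\hat u(x,\hat W_a,\hat\theta)$.

\subsection{Actor and critic}

Put $F(\xi)\triangleq Y\vartheta+g\hat u(\xi)$ and $\omega(\xi)\triangleq\nabla\phi\,F(\xi)$. The Bellman error
\begin{equation}\label{eq:BE}
\delta(\xi,\hat W_c)\triangleq\omega^T\hat W_c+Q+\tfrac12\hat u^TR\hat u+\hat\lambda\nabla B^TF
\end{equation}
is continuous in $\xi$ and affine in $\hat W_c$. It is evaluated at the current state, denoted $x_0(t)\triangleq x(t)$, and at extrapolation points $x_i(t)=X_i(x(t),t)\in\mathcal O$, $1\le i\le N$. For $0\le i\le N$, set
\[
\xi_i\triangleq(x_i,\hat W_a,\hat\theta),\qquad \omega_i\triangleq\omega(\xi_i),\qquad \rho_i\triangleq(1+\nu\omega_i^T\Gamma\omega_i)^{1/2}.
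\]
Let $\eta_0\triangleq\eta_{c1}$ and $\eta_i\triangleq\eta_{c2}/N$ for $i\ge1$, with sum $\eta\triangleq\eta_{c1}+\eta_{c2}$. The update laws are
\begin{align}
\dot{\hat W}_c&=-\Gamma\sum_{i=0}^N\eta_i\frac{\omega_i}{\rho_i^2}\,\delta(\xi_i,\hat W_c),\label{eq:critic}\\
\dot\Gamma&=\beta\Gamma-\Gamma\Psi\Gamma,\qquad \Psi\triangleq\sum_{i=0}^N\eta_i\frac{\omega_i\omega_i^T}{\rho_i^2},\label{eq:Gamma}\\
\dot{\hat W}_a&=\proj_{\Omega_a}\Big(\eta_{a1}(\hat W_c-\hat W_a)-\eta_{a2}\hat W_a+\sum_{i=0}^N\eta_i\frac{R_s(x_i)\hat W_a\,\omega_i^T\hat W_c}{4\rho_i}\Big),\label{eq:actor}
\end{align}
where $R_s\triangleq\nabla\phi R_g\nabla\phi^T$, all gains are positive, $\Gamma(t_0)=\Gamma_0=\Gamma_0^T\succ0$, and $\hat W_a(t_0)\in\Omega_a$. The projection operator \cite{LW} is locally bounded and by construction allows no motion out of $\Omega_a$, so
\begin{equation}\label{eq:Wa}
\|\hat W_a(t)\|\le\overline W,\qquad \|\tilde W_a(t)\|\le2\overline W.
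\end{equation}

Solutions are locally absolutely continuous, satisfy $x\in\mathcal O$ and $\Gamma=\Gamma^T\succ0$, and are taken on a maximal interval $I=[t_0,t_1)$. In particular $x(t_0)\in\mathcal O$, since the control is undefined on $\partial\mathcal C$. As in \cite{BB}, local solvability is taken for granted. Global existence will be proved.

\begin{assm}[Excitation]\label{as:PE}
There are $c,T>0$ such that $\int_t^{t+T}\Psi(s)\,ds\succeq c\,\mathbb I$ whenever $[t,t+T]\subset I$.
\end{assm}

\begin{assm}[Extrapolation]\label{as:X}
There is $L\ge0$ such that $B(x_i(t))\le L$ for $1\le i\le N$ and $t\in I$.
\end{assm}

\begin{rmark}
Assumption~5 of \cite{BB} gives Assumption~\ref{as:PE} with $c=\eta_{c1}c_1+\eta_{c2}\max\{c_2T,c_3\}$. Here its integrals are read over every window of length $T$, as in \cite{KRD}, from which it is quoted. We use excitation only to obtain an upper bound $\overline\Gamma$ on $\Gamma$. Theorem~2 of \cite{BB} presupposes such a bound in any case, since $\overline\Gamma$ enters the definition of $S$.
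\end{rmark}

\begin{rmark}
Assumption~\ref{as:X} is not listed in \cite{BB}, but the proof there uses it. A bound $\|\hat\lambda\nabla B\|\le\overline\lambda_b$ is derived along $x(t)$, and the constant $\iota_\delta$ of \cite[Section~6]{BB} applies it at the points $x_i(t)$ as well. Since $\hat\lambda\ge\kappa$, that bound implies $B(x_i)\le\gamma\overline\lambda_b/\kappa$. The designer can enforce Assumption~\ref{as:X} by letting the $X_i$ take values in a compact subset of $\mathcal O$.
\end{rmark}

\subsection{Identifier}

In \cite[Section~4.3]{BB}, the identifier is an external component $\dot{\hat\theta}=f_\theta(\hat\theta,t)$ with $f_\theta$ continuous. It comes with a Lyapunov function $V_\theta(\tilde\theta,t)$ satisfying $\dot V_\theta\le-k_\theta\|\tilde\theta\|^2$, where $k_\theta>0$. As usual, $V_\theta$ is taken to lie between two class $\mathcal K_\infty$ functions of $\|\tilde\theta\|$. Under these conditions, Lyapunov's theorem \cite[Theorem~4.9]{Khalil} provides a class $\mathcal{KL}$ function $\mu$ with
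\begin{equation}\label{eq:theta}
\|\tilde\theta(t)\|\le\mu\big(\|\tilde\theta(t_0)\|,\,t-t_0\big).
\end{equation}

\section{Safety Analysis}

Let $M>0$ bound $\|Y(y)\theta-R_g(y)\nabla\phi(y)^Tw\|$ on the compact set $\mathcal C\times\Omega_a$, and put $\overline B\triangleq\gamma M/(\kappa l_g)$.

\begin{thm}[Safety]\label{th:safe}
Under Assumptions~\ref{as:B} and~\ref{as:g}, every closed-loop solution satisfies
\begin{equation}\label{eq:B}
B(x(t))\le\overline B+\big(B(x(t_0))-\overline B\big)e^{-M(t-t_0)/\gamma},\qquad t\in I.
\end{equation}
Consequently, on $I$ the state stays in a compact subset of $\mathcal O$, so $\mathcal C$ is forward invariant, and the input is bounded.
\end{thm}

\begin{proof}
Write $s=\|\nabla B(x)\|$. By \eqref{eq:plant}, \eqref{eq:u} and $\hat\lambda\ge\kappa$,
\begin{equation}\label{eq:Bdot}
\begin{aligned}
\dot B&=\nabla B^T\big(Y\theta-R_g\nabla\phi^T\hat W_a\big)-\hat\lambda\,\nabla B^TR_g\nabla B\\
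&\le Ms-\kappa l_gs^2\ \le\ \frac{M^2}{\kappa l_g}-Ms\ \le\ -\frac M\gamma\,(B-\overline B).
\end{aligned}
\end{equation}
The last two steps are $(\kappa l_gs-M)^2\ge0$ and $B\le\gamma s$. Integration gives \eqref{eq:B}. Hence $x$ stays in the compact set $\{B\le\max(B(x(t_0)),\overline B)\}$. By \eqref{eq:Wa} and \eqref{eq:theta}, the other two arguments of the continuous function $\hat u$ also stay in compact sets, so $u$ is bounded.
\end{proof}

\begin{rmark}
No accuracy is lost. The constant $\overline\chi$ of \cite[Section~5]{BB} is an admissible choice of $M$, and $\kappa\ge k_{so}$. With this choice, $\overline B$ is at most the level $\gamma\overline\chi/(k_{so}l_g)$ obtained there.
\end{rmark}

\section{Stability analysis}

Let $\zeta\triangleq(x,\tilde W_c,\tilde W_a,\tilde\theta)$. We say that a solution \emph{starts with size at most $a$} if $B(x(t_0))$, $\|\tilde W_c(t_0)\|$ and $\|\tilde\theta(t_0)\|$ are all at most $a$. The gains, $\Gamma_0$ and the constants in the assumptions are held fixed.

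\begin{dfn}
The signal $\zeta$ is UUB if there is $r>0$ with the following property. For each $a>0$ there is $T_a$ such that every solution starting with size at most $a$, at any time $t_0$, satisfies $\|\zeta(t)\|\le r$ for $t\ge t_0+T_a$.
\end{dfn}

By continuity and compactness,
\[
D(a)\triangleq\max\big\{\|\omega(\xi)\|\,|\delta(\xi,W)|\ :\ \xi=(y,w,\vartheta),\ B(y)\le a,\ w\in\Omega_a,\ \|\theta-\vartheta\|\le a\big\}
\]
is finite for each $a>0$. Set
\[
\ell\triangleq1+\max\{L,\overline B\},\qquad \overline\Gamma\triangleq\frac{e^{\beta T}}{\min\{c,\lambda_{\min}(\Gamma_0^{-1})\}}.
\]

\begin{thm}[Practical stability]\label{th:uub}
Let Assumptions~\ref{as:B}--\ref{as:X} hold, with arbitrary positive gains. Then the solution exists for all $t\ge t_0$, the set $\mathcal C$ is forward invariant, and $\zeta$ is UUB. More precisely, for each $a>0$ there is $C_a$ such that every solution starting with size at most $a$ satisfies \eqref{eq:Wa}, \eqref{eq:theta}, \eqref{eq:B} and
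\begin{equation}\label{eq:Wc}
\|\tilde W_c(t)\|\le C_a\,e^{-\beta(t-t_0)}+\frac{\eta\,\overline\Gamma D(\ell)}{\beta}.
\end{equation}
\end{thm}

\begin{proof}
\emph{The identity.} Put $P=\Gamma^{-1}$. By \eqref{eq:BE}, $\delta(\xi_i,\hat W_c)=\delta(\xi_i,W)-\omega_i^T\tilde W_c$. Hence \eqref{eq:Gamma} and \eqref{eq:critic} read
\[
\dot P=-\beta P+\Psi,\qquad P\dot{\tilde W}_c=-\Psi\tilde W_c+v,\qquad v\triangleq\sum_{i=0}^N\eta_i\frac{\omega_i}{\rho_i^2}\,\delta(\xi_i,W).
\]
In the product rule the two terms containing $\Psi$ cancel, leaving
\begin{equation}\label{eq:key}
\frac{d}{dt}\big(P\tilde W_c\big)=-\beta\,P\tilde W_c+v.
\end{equation}

\emph{The gain.} The equation for $P$ gives
\begin{equation}\label{eq:P}
P(t)=e^{-\beta(t-t_0)}\Gamma_0^{-1}+\int_{t_0}^te^{-\beta(t-s)}\Psi(s)\,ds\ \succeq\ \overline\Gamma^{-1}\mathbb I.
\end{equation}
For the inequality, recall that $\Psi\succeq0$. Keep only the first term if $t\le t_0+T$, and only the integral over $[t-T,t]$ otherwise.

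\emph{The input.} By \eqref{eq:theta}, \eqref{eq:B} and Assumption~\ref{as:X}, the numbers $\|\tilde\theta\|,B(x_0),\dots,B(x_N)$ never exceed $a'\triangleq\max\{\ell,a,\mu(a,0)\}$. They are at most $\ell$ after time $t_0+\tau$, where $\tau\ge0$ is chosen so that $\mu(a,\tau)\le1$ and $ae^{-M\tau/\gamma}\le1$. Since $\rho_i\ge1$, we have $\|v\|\le\eta D(a')$ throughout $I$, and $\|v\|\le\eta D(\ell)$ after $t_0+\tau$. Integrating \eqref{eq:key} therefore yields
\[
\|P\tilde W_c(t)\|\le e^{-\beta(t-t_0)}\Big(a\|\Gamma_0^{-1}\|+\frac{\eta D(a')e^{\beta\tau}}{\beta}\Big)+\frac{\eta D(\ell)}{\beta}.
\]
By \eqref{eq:P}, multiplication by $\overline\Gamma$ gives \eqref{eq:Wc} on $I$.

\emph{Conclusion.} The $\xi_i$ stay in a compact set, so $\Psi$ is bounded, and by \eqref{eq:P} so are $P$ and $\Gamma$. All closed-loop variables thus stay in a compact subset of their domain. If $t_1$ were finite, their derivatives would be bounded on $I$. The solution would then have a limit in the domain at $t_1$ and could be continued. Hence $t_1=\infty$. Invariance follows from Theorem~\ref{th:safe}. Finally, \eqref{eq:Wa}, \eqref{eq:theta} and \eqref{eq:Wc} give UUB with
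\[
r=\max_{y\in\mathcal C}\|y\|+2\overline W+\frac{\eta\,\overline\Gamma D(\ell)}{\beta}+1.\qedhere
\]
\end{proof}

\begin{rmark}
Convergence of the identifier serves only to make $r$ independent of $\tilde\theta(t_0)$. If only the bound $\|\tilde\theta\|\le\overline\theta_t$ stated in \cite{BB} is available, the same proof works with $\ell$ enlarged to at least $\overline\theta_t$ and with $\overline\theta_t$ added to $r$.
\end{rmark}

\begin{rmark}
Like Theorem~2 of \cite{BB}, Theorem~\ref{th:uub} asserts boundedness, not convergence of the weights or near-optimality. Our radius $r$ differs from the one implicit in the original proof, and we do not claim that it is always smaller. Both involve the projection radius $\overline W$.
\end{rmark}

\section{Example: extrapolation towards the boundary}

\begin{prop}
There is a scalar ACIL loop satisfying all the stated hypotheses of \cite[Theorem~2]{BB}, including $S\succeq0$, for which $\zeta(t_0)=0$ and $\tilde W_c$ is unbounded. Thus Assumption~\ref{as:X} cannot be omitted.
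\end{prop}

\begin{proof}
Take $t_0=0$, $\mathcal C=[-1,1]$, and
\[
Y(x)=x,\quad\theta=0,\quad g=R=1,\quad Q=\phi=\tfrac12x^2,\quad B=-\ln(1-x^2).
\]
Then $B\le x^2/(1-x^2)\le\frac12|\nabla B|$, and $g\nabla B\ne0$ for $x\ne0$. The optimal feedback $u=-x$ decreases $B$ and has value function $\phi$, so $W=1$. Let $\overline W=2$. Use any $\sigma$ and $k_{sb}$ allowed in \cite{BB}, and set
\[
N=\nu=\beta=\eta_{c1}=\eta_{c2}=\eta_{a1}=k_{so}=\Gamma_0=1,\qquad x_1(t)=\big(1-\tfrac12e^{-t}\big)^{1/2}.
\]
The identifier is $\dot{\hat\theta}=k_\theta(\theta-\hat\theta)$, which concurrent learning realizes from one stored sample. Start from $\zeta(0)=0$. Then $x\equiv0$, $\hat\theta\equiv0$ and $\omega_0\equiv0$.

At the extrapolation point, $\hat u(\xi_1)=-kx_1$, where
\[
k\triangleq\hat W_a+\frac{2\hat\lambda(\xi_1)}{1-x_1^2}\ \ge\ 4e^t-2\ \ge\ 2e^t.
\]
Substitution in \eqref{eq:BE} gives
\[
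\omega_1=-kx_1^2\le-e^t,\qquad \delta(\xi_1,\hat W_c)=\omega_1(\hat W_c+h),\qquad h\triangleq\frac k2-\frac1{2k}-\hat W_a\ge e^t-3.
\]
Equation \eqref{eq:Gamma} becomes $\dot\Gamma=\Gamma/(1+\Gamma\omega_1^2)\in[0,e^{-2t}]$. Therefore
\[
1\le\Gamma\le\tfrac32,\qquad \Psi=\big(\Gamma+\omega_1^{-2}\big)^{-1}\ge\tfrac25,
\]
and the excitation condition of \cite{BB} holds with $c_2=2/5$.

These bounds hold for all $\eta_{a2},k_\theta>0$. By a Schur complement, the condition $S\succeq0$ of \cite[Section~6]{BB} is
\[
\frac{\eta_{c2}\underline c}{4}\ \ge\ \frac{\varphi_{ca}^2}{\eta_{a1}+\eta_{a2}}+\frac{\varphi_{ci}^2}{k_\theta}.
\]
With the bounds above, the constants $\underline c>0$, $\varphi_{ca}$ and $\varphi_{ci}$ defined there do not depend on $\eta_{a2}$ or $k_\theta$. The condition therefore holds when these two gains are large.

Assumption~\ref{as:X} holds on every bounded time interval, so the continuation argument of Theorem~\ref{th:uub} shows that the solution is global. Finally, \eqref{eq:critic} reads
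\[
\dot{\hat W}_c=-\Gamma\Psi\,(\hat W_c+h),\qquad \Gamma\Psi\ge\tfrac25,\qquad h(t)\to\infty.
\]
If $\hat W_c$ were bounded, its derivative would tend to $-\infty$, which is a contradiction.
\end{proof}

\section{Conclusion}

For fully actuated plants, the safety of ACIL follows from the scalar inequality \eqref{eq:Bdot}. With persistent excitation and extrapolation points kept away from the boundary, ultimate boundedness follows from the linear equation \eqref{eq:key}, with no condition on the gains. Some restriction on the extrapolation points is unavoidable. Neither argument uses optimality, and how close the learned policy comes to the constrained optimum remains a separate question.

\end{document}
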